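\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FB}{\mathcal{F}_B}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Abstractions of Gaussian Process Error Bands Are Incomplete for
Safety: A High-Dimensional Counterexample for Smooth Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Verification of an unknown system by Gaussian process regression usually
encloses the dynamics in an error band and then checks every motion that the
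band allows. This treats one fixed function as a disturbance that may change at
each step. We ask whether the resulting loss disappears with more data and finer
discretization, and show that for unbounded-horizon safety it need not. For
every prime dimension $n\ge193$, and for the squared-exponential kernel or a
Mat\'ern kernel of smoothness $\nu>3$, we construct a discrete-time system in
the reproducing kernel Hilbert space (RKHS) and a cube of initial states with
two properties. First, safety from the cube can be certified with confidence
$1-\delta$ from $O(\log(2/\delta))$ noisy samples, by a test that is sound over
a given RKHS ball containing the system. Second, no abstraction or barrier
function that covers all transitions of a band around the system certifies any
of these states, however narrow the band. The core of the construction is a
polynomial map with trajectories into and out of a fixed point that no
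$C^3$-small perturbation can connect. The example is not generic, but nearby
systems that abstractions do certify exhibit an unbounded gap in sample
complexity.
\end{abstract}

\section{Introduction}

Safety guarantees are often needed for systems whose dynamics are known only
through data. Gaussian process (GP) regression suits this task because it
returns both an estimate and an error band. If the dynamics have bounded norm in
a reproducing kernel Hilbert space (RKHS), the band contains them with high
probability \cite{chowdhury}. Skovbekk \emph{et al.} \cite{source} convert such
bands into interval Markov decision process (IMDP) abstractions. Model checking
then labels each initial state as satisfying, violating, or undecided.

In the experiments of \cite{source}, more data and finer grids reduce the
uncertainty of the result. Some states must nevertheless remain undecided. The
identity map, for example, keeps every state in place, but noisy samples cannot
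exclude a slow drift into an obstacle. There the data are at fault and no method
could do better.

There is a second possible cause. The unknown error is a single smooth function,
whereas the abstraction lets an adversary choose a new error at every step. Over
a fixed horizon both descriptions converge to the true trajectory as the band
shrinks. Over an unbounded horizon this is unclear, which leads to our question:
\emph{if finitely many noisy samples can certify safety, does an abstraction
eventually certify it too?}

The main contribution of this article is a negative answer. It holds in every
prime dimension $n\ge193$, for a class of kernels that includes the
squared-exponential kernel and the Mat\'ern kernels with $\nu>3$. In this
setting we give:
\begin{enumerate}
\item a polynomial map for which one arbitrarily small jump leads to an
obstacle, although every $C^3$-close map is safe (Theorem~\ref{th:dyn});
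\item a system in the RKHS that is certified from finitely many samples, but not
by any abstraction or barrier function that covers a band containing it
(Theorem~\ref{th:main} and Corollary~\ref{cor:test}); and
\item a family of systems that both approaches certify, with a bounded number of
samples for the first and, under Gaussian noise, an unbounded number for the
second (Corollary~\ref{cor:gap}).
\end{enumerate}

\subsection{Related Work}

GP error bounds have been used to build IMDPs \cite{jackson,source}, symbolic
models \cite{hashimoto}, and barrier functions \cite{jagtap}. Robust
completeness theorems for abstractions \cite{liu,meng} and converse theorems for
barriers \cite{ratschan} show that such methods succeed when the specification
survives small arbitrary disturbances. They do not compare this robustness with
robustness to a fixed smooth model error, which is all that a statistical test
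needs. Gracia and Lahijanian \cite{gracia} study when refinement of uncertain
MDP abstractions is asymptotically exact, and find that IMDPs can fail where
set-valued models succeed. The obstruction here is different, since it does not
depend on the type of finite model.

In dynamical systems, turning a trajectory with small jumps into a true
trajectory of a nearby map is the \emph{connecting problem}, raised by Pugh. In
the $C^1$ topology, Hayashi's lemma connects orbits that accumulate at a common
nonperiodic point \cite{hayashi,wenxia}. Bonatti and Crovisier \cite{bc} allow
any number of jumps when all periodic orbits are hyperbolic. Classical
counterexamples to smoother closing lemmas concern flows on a punctured torus
\cite{gutierrez} and Hamiltonian perturbations \cite{herman}.
Theorem~\ref{th:dyn} gives an obstruction for an injective map of a compact cube
under \emph{all} $C^3$-small perturbations. We know of no earlier example of
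this kind. Its orbits meet at a nonhyperbolic fixed point, so it does not settle
the $C^r$ problem under the hypotheses of \cite{hayashi,wenxia,bc}.

Two classical ideas enter the proof. One is that a normal form inherits the
symmetry of its linear part \cite{takens,arnold}. The other is the use of
integer sets with distinct sums \cite{bose}.

\section{Problem Formulation}

We consider the system of \cite{source} with a single action,
\begin{equation}
x(k+1)=f(x(k)),\qquad f:X\to\R^n,\quad X=[-1,1]^n .
\end{equation}
The map $f$ is unknown. A dataset consists of $d$ pairs $(x_i,y_i)$, where $y_i$
is $f(x_i)$ plus noise whose components are conditionally $R$-sub-Gaussian. We
write $|\cdot|$ for the maximum norm.

Fix an initial set $X_0\subset X$ and an obstacle $O\subset X$. A map $g$ is
\emph{safe} if every trajectory of $g$ from $X_0$ stays in $X\setminus O$
forever. A \emph{$\Delta$-pseudo-trajectory} of $g$ is a sequence with
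$|x(k+1)-g(x(k))|\le\Delta$.

\subsection{Smoothness Assumption}

\begin{assumption}\label{as:kernel}
The kernel is $\kappa(x,x')=\int e^{\mathrm{i}\omega\cdot(x-x')}s(\omega)\,d\omega$.
The spectral density $s$ is even, continuous and strictly positive, and it has a
finite absolute moment of some order greater than six.
\end{assumption}

Let $\HH$ be the space of maps $X\to\R^n$ whose components lie in the RKHS of
$\kappa$. Let $\|g\|_\kappa$ be the largest norm of a component. The verifier
knows a number $B$ such that $f$ belongs to
\[
\FB=\{g\in\HH:\|g\|_\kappa\le B\}.
\]

\subsection{Bands and Certificates}

\begin{definition}[Band]
A band consists of continuous maps $\hat f:X\to\R^n$ and
$r:X\to(0,\infty)^n$. It \emph{allows} the transition $x\to y$ if
$|y_i-\hat f_i(x)|<r_i(x)$ for all $i$. It \emph{contains} $g$ if it allows
$x\to g(x)$ for all $x\in X$. Its \emph{width} is $2\max_{i,x}r_i(x)$.
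\end{definition}

In GP regression, $\hat f$ is the posterior mean and $r$ is a multiple of the
posterior standard deviation. A band can be used in two ways.

\begin{definition}[Conclusive Band]
A band is conclusive if every $g\in\FB$ that it contains is safe.
\end{definition}

\begin{definition}[Pointwise Certificate]
A pointwise certificate for a state $x$ is a set $K$ with
$x\in K\subset X\setminus O$ that is closed under all transitions the band
allows.
\end{definition}

Both notions give correct conclusions whenever the band contains $f$. The second
covers the usual methods. Suppose that an abstraction has an edge between two
cells whenever the band allows a transition between them. If it proves safety
from $x$, the union of the cells reachable from the cell of $x$ is a pointwise
certificate. So is the invariant sublevel set of a barrier function that is
valid for every error in the band.

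\subsection{Problem Statement}

\begin{problem}\label{prob}
Let $f\in\FB$, and suppose that every sufficiently narrow band containing $f$ is
conclusive. Must some band containing $f$ admit pointwise certificates for the
states in $X_0$?
\end{problem}

Our counterexample has one trajectory that converges to a fixed point and
another that leaves it for the obstacle. A small jump passes from the first to
the second. To prevent a smooth perturbation from doing the same, we use
symmetry to reduce its leading effect to a constant drift in logarithmic
coordinates. We then design the cubic terms so that leaving the incoming
direction and reaching the obstacle impose incompatible conditions on this
drift.

\section{Preliminaries}

\subsection{Properties of the RKHS}

\begin{lemma}\label{lem:kernel}
Under Assumption~\ref{as:kernel}, the following hold.
\begin{enumerate}
\item[(a)] The ball $\FB$ is relatively compact in $C^3(X)$.
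\item[(b)] Every polynomial map is a $C^3(X)$ limit of maps in $\HH$ that have
the same $2$-jet (derivatives of order at most two) at the origin.
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\subsection{The Convolution Algebra}

From now on, $n\ge193$ is prime and coordinates are indexed by $\Z_n$. Let $\A$
be $\R^n$ with the commutative product
\[
(u*u')_i=\sum_j u_{i-j}u'_j .
\]
The unit vectors are denoted by $e_j$, and $e_0$ is the identity of $\A$.
Inverses, $\exp$ and $\log$ of vectors are taken in $\A$. We put
$\A_0=\{\theta\in\A:\theta_0=0\}$ and
\[
\Lambda u=-e_1*u .
\]
Thus $\Lambda$ is the negative of the cyclic shift, and $\Lambda^n=-I$. The
matrices that commute with $\Lambda$ are exactly the multiplications by elements
of $\A$.

The incoming and outgoing directions will be
\[
v=e_0,\qquad w=\one_S,\qquad S=\{0,1,4,16,64\}\subset\Z_n .
\]
The vector $w$ is invertible in $\A$. Its Fourier coefficients are the values of
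$1+x+x^4+x^{16}+x^{64}$ at the $n$th roots of unity. These values are nonzero,
because each primitive root has degree $n-1>64$ over $\mathbb{Q}$.

\section{Construction of the System}

\subsection{The Cubic Terms}

Let $P:\R^n\to\R^n$ be a homogeneous cubic map. For $z\in\{v,w\}$ and
$\theta\in\A_0$, define $F_z(\theta)\in\R$ and $\Theta_z(\theta)\in\A_0$ by
\begin{equation}\label{eq:rates}
(z*\exp\theta)^{-1}*P(z*\exp\theta)=F_z(\theta)e_0+\Theta_z(\theta).
\end{equation}
In the coordinates $u=e^\rho z*\exp\theta$, the equation $\dot u=P(u)$ becomes
$\dot\rho=e^{2\rho}F_z(\theta)$ and $\dot\theta=e^{2\rho}\Theta_z(\theta)$.
Hence $F_z$ is a radial rate and $\Theta_z$ is an angular rate.

\begin{proposition}\label{prop:cubic}
There is a homogeneous cubic map $P$ that commutes with $\Lambda$ and satisfies:
\begin{enumerate}
\item[(a)] $F_z(0)=0$, $DF_z(0)=0$ and $\Theta_z(0)=0$ for $z=v,w$;
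\item[(b)] $D\Theta_v(0)$ and $-D\Theta_w(0)$ are Hurwitz;
\item[(c)] $D^2F_v(0)$ is positive definite.
\end{enumerate}
\end{proposition}

The proof uses two lemmas, which are proved in the Appendix. Call a cubic form
\emph{admissible} if it is a linear combination of monomials $u_au_bu_c$ with
$a,b,c$ distinct and nonzero. Define $\ell\in\R^n$ by
$\ell^\top u=(w^{-1}*u)_0$.

\begin{lemma}\label{lem:interp}
The derivatives $\partial_j$, $j\ne0$, of an admissible form can be prescribed
arbitrarily and simultaneously at all the points $\one_T$, where $T$ is a
translate of $S$.
\end{lemma}

\begin{lemma}\label{lem:matrix}
Let $(d_i)_{i\in\Z_n}$ be integers such that $\tau=\sum_i d_i/(n-1)$ is not an
integer. There is a matrix $J$ with diagonal $(d_i)$ such that $Jw=0$,
$\ell^\top J=0$, and the only eigenvalue of $J$ on $\ker\ell^\top$ is $\tau$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
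Let $H=\{1,\dots,(n-1)/2\}$, and define
\begin{align*}
q(u)&=\Big(\sum_{j\ne0}u_j\Big)^2+\sum_{j\in H}\big(2u_{-j}^2-5u_j^2\big),\\
p(u)&=u_0\,q(u)+\sum_{j\in H}\big(u_{-j}^2u_{-2j}-13u_j^2u_{2j}\big)+p_1(u),
\end{align*}
where $p_1$ is an admissible form chosen below. Note that $\partial_0p=q$. Set
\[
P(u)_i=p\big((u_{i+j})_{j\in\Z_n}\big).
\]
This map is odd and commutes with the shift, so it commutes with $\Lambda$. Its
Jacobians at $v$ and $w$ are given by
\[
DP(v)_{i,i+j}=\partial_jp(e_{-i}),\quad
DP(w)_{i,i+j}=\partial_jp(\one_{S-i}).
\]

\emph{The direction $v$.} The form $p$ vanishes at every unit vector, and so
does the gradient of $p_1$. Hence $P(v)=0$, and $L=DP(v)$ does not depend on
$p_1$. Row $0$ and column $0$ of $L$ vanish. The rest of $L$ is block diagonal,
with the block
\[
\begin{bmatrix}3&1\\-13&-4\end{bmatrix}
\]
on each pair of coordinates $(j,-j)$, $j\in H$. This block has trace $-1$ and
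determinant $1$, which proves (a) and (b) for $v$.

For $\theta\in\A_0$ we have $P(\exp\theta)_0=q(\theta)+O(|\theta|^3)$. For
$i\ne0$ we have $P(\exp\theta)_i=(L\theta)_i+O(|\theta|^2)$. Multiplying by
$\exp(-\theta)$ gives, up to $O(|\theta|^3)$,
\begin{align*}
F_v(\theta)&=q(\theta)-\sum_{i\ne0}\theta_{-i}(L\theta)_i\\
&=\Big(\sum_{j\neq0}\theta_j\Big)^2
+\sum_{j\in H}\big(8\theta_j^2+\theta_j\theta_{-j}+\theta_{-j}^2\big).
\end{align*}
This quadratic form is positive definite, which proves (c).

\emph{The direction $w$.} The diagonal of $DP(w)$ consists of the integers
$d_i=q(\one_{S-i})$. Every index lies in exactly five translates of $S$, so
\[
\sum_i d_i=25(n-5)+16\cdot5-\tfrac{15}{2}(n-1).
\]
Thus $\tau=\frac{35}{2}-\frac{20}{n-1}$, which lies strictly between $17$ and
$18$. Take $J$ from Lemma~\ref{lem:matrix}. By Lemma~\ref{lem:interp}, choose
$p_1$ so that the off-diagonal entries of $DP(w)$ also agree with those of $J$.
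Euler's identity then gives $3P(w)=Jw=0$.

The derivative of \eqref{eq:rates} at $\theta=0$ is therefore
$\theta\mapsto w^{-1}*J(w*\theta)$. Its component $0$ vanishes because
$\ell^\top J=0$. Multiplication by $w$ maps $\A_0$ onto $\ker\ell^\top$, so the
only eigenvalue of $D\Theta_w(0)$ is $\tau>0$.
\end{proof}

\subsection{The Map and Its Perturbations}

Let $Q(u)=(\sum_ju_j)^2-2\sum_ju_j^2$. This form is invariant under $\Lambda$,
with $Q(v)=-1$ and $Q(w)=15$. For a small $\eta>0$, fixed in
Section~\ref{sec:ver}, put $P_\eta(u)=P(u)+\eta Q(u)u$ and
\begin{equation}\label{eq:f0}
f_0(u)=\Lambda\big(u+P_\eta(u)-\tfrac1{20}u^5\big),
\end{equation}
where $u^5$ is the coordinatewise power. The term containing $\eta$ produces
slow inward motion along $v$ and slow outward motion along $w$.

Proposition~\ref{prop:cubic} remains true if $P$ is multiplied by a positive
number. We scale $P$, and restrict $\eta$, so that on $X$ the map $P_\eta$ is
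bounded by $1/40$ and has Lipschitz constant at most $1/20$. Then
$|f_0|\le39/40$ on $X$, and $\Lambda^{-1}f_0-\mathrm{id}$ has Lipschitz constant
at most $3/10$. Consequently, every map that is $C^1$-close to $f_0$ sends $X$
injectively into its interior.

\begin{proposition}[Normal Form]\label{prop:nf}
For every $\varepsilon'>0$, the following holds for all $g$ sufficiently close
to $f_0$ in $C^3(X)$. There are $\mu\in\A$ and a polynomial map $\Phi$ with
$|\mu|\le\varepsilon'$ and $\|\Phi-\mathrm{id}\|_{C^3(X)}\le\varepsilon'$, such
that $G=\Phi^{-1}\circ g\circ\Phi$ satisfies
\begin{equation}\label{eq:nf}
|G(u)-\exp\mu*f_0(u)|\le\varepsilon'|u|^3\quad\text{for }|u|\le\tfrac14 .
\end{equation}
If $g$ has the $2$-jet of $e^af_0$ at the origin for some $a\in\R$, one may take
$\Phi=\mathrm{id}$ and $\mu=ae_0$.
\end{proposition}

The proof is in the Appendix. We write $\mu=ae_0+b$ with $a\in\R$ and
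$b\in\A_0$, and call $a$ the radial drift and $b$ the angular drift.

To express $G$ in logarithmic coordinates, fix $z\in\{v,w\}$ and write a
trajectory as
\[
\Lambda^ku_k,\qquad u_k=e^{\rho_k}z*\exp\theta_k,\qquad t_k=e^{2\rho_k}.
\]
Suppose that $|\theta_k|\le1$ and that $t_k$ is small. Since $\Lambda$ is an
isometry that commutes with $P_\eta$, \eqref{eq:nf} gives
\[
u_{k+1}=\exp\mu*u_k*\big(e_0+u_k^{-1}*P_\eta(u_k)+E_k\big),
\]
with $|E_k|\le C(\varepsilon'+t_k)t_k$. Taking the logarithm of the last factor
yields
\begin{equation}\label{eq:rec}
\begin{aligned}
\rho_{k+1}&=\rho_k+a+t_k\big(F(\theta_k)+\eta N(\theta_k)+\xi_k\big),\\
\theta_{k+1}&=\theta_k+b+t_k\big(\Theta(\theta_k)+\xi'_k\big).
\end{aligned}
\end{equation}
Here $F=F_z$, $\Theta=\Theta_z$, $N(\theta)=Q(z*\exp\theta)$, and
\begin{equation}\label{eq:err}
|\xi_k|,\ |\xi'_k|\le C(\varepsilon'+t_k),
\end{equation}
with $C$ independent of $g$.

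Backward trajectories have the same description. Let $A=DG(0)$, so that
$Au=\exp\mu*\Lambda u$. By the contraction principle, $G$ has an inverse on a
fixed ball around the origin. Since $|\mu|\le\varepsilon'$,
\[
G^{-1}(u)=A^{-1}\big(u-P_\eta(u)\big)+O\big((\varepsilon'+|u|^2)|u|^3\big).
\]
Thus a backward trajectory, written as $\Lambda^{-k}u_k$, obeys
\eqref{eq:rec} and \eqref{eq:err} with the signs of $a$, $b$, $F$, $N$ and
$\Theta$ all reversed. The \emph{same} pair $(a,b)$ governs the motion near $v$
and near $w$.

\subsection{Trapping Regions}

Consider \eqref{eq:rec} for any smooth functions such that
\[
F(0)=0,\quad DF(0)=0,\quad N(0)<0,\quad\Theta(0)=0,
\]
and $L=D\Theta(0)$ is Hurwitz. A quadratic Lyapunov function for $L$ provides a
norm $\|\cdot\|$ on $\A_0$ and constants $\lambda>0$ and $\rho_*\le0$ with
\[
\|I+tL\|\le1-\lambda t\quad\text{for }0\le t\le e^{2\rho_*}.
\]
Let $M=|a|+\|L^{-1}b\|$, and define the open set
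\[
\Sigma=\{(\rho,\theta):\bar\rho-2<\rho<\bar\rho-1,\ \|\theta\|<\sigma/16\}.
\]

\begin{proposition}\label{prop:trap}
Fix $c>0$. For every sufficiently small $\sigma>0$ and every
$0<\eta\le\sigma^3$, there is $\varepsilon>0$ with the following property. Let
$\bar\rho\le\rho_*$ and $M\le\varepsilon e^{2\bar\rho-4}$, and assume one of:
\begin{enumerate}
\item[(A)] $a\ge c|b|$;
\item[(B)] $D^2F(0)$ is positive definite and $a\ge-\sigma^2|b|$.
\end{enumerate}
Suppose that a sequence starts in $\Sigma$, and obeys \eqref{eq:rec} with
$|\xi_k|,|\xi'_k|\le\varepsilon$ at each step at which
\begin{equation}\label{eq:trap}
\rho_k\le\bar\rho,\qquad\|\theta_k\|\le2\sigma,\qquad M\le\sigma t_k .
\end{equation}
Then \eqref{eq:trap} holds for all $k$. If $M=0$, then also $\rho_k\to-\infty$.
\end{proposition}

The idea in case (B) is as follows. As the state approaches the origin, the
drift $b$ becomes stronger relative to the cubic terms and pushes $\theta$ away
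from zero. Since $F$ has a strict minimum at zero, this displacement produces
outward motion. The descent stops while the drift is still too weak to change
the direction much.

\begin{proof}
Take $\varepsilon\le\sigma^3$. All implied constants depend only on $F$, $N$ and
$\Theta$. We omit the index $k$ and mark the next value by $+$. Put
\[
\theta^*=-L^{-1}b/t,\qquad U=\rho+\|\theta\| .
\]
We show that the three inequalities
\begin{equation}\label{eq:inv}
\|\theta-\theta^*\|\le\sigma/8,\qquad M/t\le\sigma,\qquad U\le\bar\rho
\end{equation}
are preserved together. They imply \eqref{eq:trap}, because
$\|\theta^*\|\le M/t$. They hold on $\Sigma$, where
$M/t\le\varepsilon\le\sigma/16$. Under \eqref{eq:inv}, one step changes $\rho$
and $\theta$ by $O(\sigma t)$, and hence changes $\theta^*$ by $O(\sigma^2t)$.

\emph{First inequality.} Since $b=-tL\theta^*$,
\[
(\theta-\theta^*)^+=(I+tL)(\theta-\theta^*)+O(\sigma^2t).
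\]
The norm of the right side is at most $(1-\lambda t)\sigma/8+O(\sigma^2t)$,
which is at most $\sigma/8$ for small $\sigma$.

\emph{Second inequality.} If $M/t\le\sigma/2$, it is preserved because
$t^+\ge t/2$. If $M/t>\sigma/2$, it suffices to show that
\begin{equation}\label{eq:rad}
(\rho^+-\rho)/t=a/t+F(\theta)+O(\sigma^3)
\end{equation}
is positive. Note that $F(\theta)=O(\sigma^2)$.

In case (A), $a\ge c'M$ for some $c'>0$ that does not depend on $\sigma$. So
$a/t\ge c'\sigma/2$, and \eqref{eq:rad} is positive for small $\sigma$.

In case (B), the same argument applies if $a/t\ge\sigma/4$. Otherwise
$-O(\sigma^3)\le a/t<\sigma/4$. Then $\|\theta^*\|=(M-|a|)/t\ge\sigma/4$, so
$\|\theta\|\ge\sigma/8$. Positive definiteness bounds $F(\theta)$ below by a
fixed positive multiple of $\sigma^2$, and \eqref{eq:rad} is again positive.

\emph{Third inequality.} Whenever $M\le\varepsilon t$, \eqref{eq:rec} gives
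\[
(U^+-U)/t\le-\lambda\|\theta\|+O(\|\theta\|^2)+\eta N(\theta)+O(\varepsilon).
\]
For small $\sigma$, and $\varepsilon$ small compared with $\eta$, this implies
\begin{equation}\label{eq:descent}
U^+-U\le-\tfrac14\eta|N(0)|\,t .
\end{equation}
If $U\le\bar\rho-1$, then $U^+\le\bar\rho$ because the step is $O(\sigma)$.
Otherwise $\rho\ge\bar\rho-2$, so $M\le\varepsilon t$ and \eqref{eq:descent}
applies.

Finally, if $M=0$, then \eqref{eq:descent} holds at every step. If the
decreasing sequence $U_k$ were bounded below, $t_k$ would stay away from zero,
contradicting \eqref{eq:descent}. Hence $\rho_k\to-\infty$.
\end{proof}

\section{Verification}\label{sec:ver}

\subsection{Safety Under All Smooth Perturbations}

\begin{theorem}\label{th:dyn}
Let $n\ge193$ be prime. There are a polynomial map $f_0$ of degree five, closed
cubes $X_0,O\subset X$ with nonempty interior, and an open neighborhood $\U$ of
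$f_0$ in $C^3(X)$ with the following properties.
\begin{enumerate}
\item[(a)] Every $g\in\U$ maps $X$ injectively into its interior and is safe.
\item[(b)] If $g\in\U$ has the $2$-jet of $f_0$ at the origin, then every
trajectory from $X_0$ converges to $0$, and every point of $O$ has a backward
trajectory that converges to $0$.
\item[(c)] If $g\in\U$ has the $2$-jet of $e^af_0$ at the origin with $a>0$,
then for some $\Delta>0$ all $\Delta$-pseudo-trajectories from $X_0$ stay in
$X\setminus O$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cubic} and the signs of $Q(v)$ and $Q(w)$,
Proposition~\ref{prop:trap} applies to the forward recursion at $v$ and to the
backward recursion at $w$. We choose the constants in the following order.

First choose $\sigma_v$ for the forward recursion in case (B). Next choose
$\sigma_w$ for the backward recursion in case (A), with $c=\sigma_v^2$. Take
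both small enough that $\|\theta\|\le2\sigma_z$ implies $|\theta|\le1$, and that
the cones
\[
\mathcal{C}_z=\{e^\rho\Lambda^k(z*\exp\theta):
\rho\in\R,\ k\in\Z,\ \|\theta\|\le2\sigma_z\}
\]
for $z=v,w$ are disjoint. Each cone uses the norm of its own recursion.
Disjointness is possible because $\Lambda$ has finite order and no $\Lambda^kv$
is parallel to $w$.

Now fix $\eta\le\min(\sigma_v,\sigma_w)^3$, subject also to the restriction
after \eqref{eq:f0}. This determines $f_0$. Let $\varepsilon$ be the smaller of
the two values given by Proposition~\ref{prop:trap}. Choose $\bar\rho$ below
both values of $\rho_*$, and so negative that \eqref{eq:rec} is valid for
$\rho_k\le\bar\rho$ with $Ct_k\le\varepsilon/4$ in \eqref{eq:err}.

The map $(\rho,\theta)\mapsto e^\rho z*\exp\theta$ is a local diffeomorphism. It
therefore sends the set $\Sigma$ for $z$ onto an open set
$V_z\subset\mathcal{C}_z$. Choose closed cubes $X_0\subset V_v$ and
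$O\subset V_w$.

Finally, choose $\varepsilon'$ and then $\U$ so small that every $g\in\U$ maps
$X$ injectively into its interior and has a normal form for which:
\begin{itemize}
\item the errors in \eqref{eq:err} are at most $\varepsilon/2$;
\item $M\le\varepsilon e^{2\bar\rho-4}$ in both recursions; and
\item $\Phi^{-1}(X_0)\subset V_v$ and $\Phi^{-1}(O)\subset V_w$.
\end{itemize}

(a) Let $g\in\U$ have drifts $(a,b)$. If $a\ge-\sigma_v^2|b|$, case (B) applies
to the forward recursion. Trajectories of $G$ from $\Phi^{-1}(X_0)$ then stay in
$\mathcal{C}_v$, so they miss $\Phi^{-1}(O)$.

Otherwise $-a>\sigma_v^2|b|$. The backward recursion has drifts $(-a,-b)$, so
case (A) applies to it. Every point of $\Phi^{-1}(O)$ then has an infinite
backward trajectory that stays in $\mathcal{C}_w$ near the origin, and hence
misses $\Phi^{-1}(X_0)$. Its image under $\Phi$ is the only backward trajectory
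in $X$, because $g$ is injective.

In both cases no trajectory of $g$ leads from $X_0$ to $O$. Since
$g(X)\subset X$, the map $g$ is safe.

(b) Here $\Phi=\mathrm{id}$ and $M=0$. Both cases apply, and the last assertion
of Proposition~\ref{prop:trap} gives both limits.

(c) Here $\Phi=\mathrm{id}$, $b=0$ and $M=a>0$. While \eqref{eq:trap} holds, a
jump of size $\Delta$ adds $O(\Delta t_k^{-3/2})=O(\Delta(\sigma_v/a)^{3/2})$ to
the errors in the forward recursion. For small $\Delta$ the total errors are at
most $\varepsilon$. Case (B) then keeps the pseudo-trajectory in
$\mathcal{C}_v$ with $\rho_k\le\bar\rho$.
\end{proof}

\subsection{Incompleteness}

We can now answer Problem~\ref{prob}.

\begin{theorem}\label{th:main}
Let $n\ge193$ be prime, let $\kappa$ satisfy Assumption~\ref{as:kernel}, and let
$X_0$ and $O$ be the cubes of Theorem~\ref{th:dyn}. There is a safe map
$f\in\HH$ such that:
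\begin{enumerate}
\item[(a)] for every $B\ge\|f\|_\kappa$ there is $\gamma>0$ for which every band
of width at most $\gamma$ that contains $f$ is conclusive;
\item[(b)] no band that contains $f$ admits a pointwise certificate for any
$x\in X_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:kernel}(b), choose $f\in\HH\cap\U$ with the $2$-jet of $f_0$
at the origin. By Lemma~\ref{lem:kernel}(a), a sequence in $\FB$ that converges
uniformly to $f$ also converges to $f$ in $C^3(X)$. Hence there is $\gamma>0$
such that
\begin{equation}\label{eq:gamma}
g\in\FB\ \text{ and }\ \sup_X|g-f|\le\gamma\quad\Longrightarrow\quad g\in\U .
\end{equation}
Two maps in a band of width at most $\gamma$ differ by at most $\gamma$. So (a)
follows from Theorem~\ref{th:dyn}(a).

For (b), take a band that contains $f$. By compactness of $X$, there is
$\Delta>0$ such that the band allows $x\to y$ whenever $|y-f(x)|\le\Delta$. By
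Theorem~\ref{th:dyn}(b), the trajectory from any $x\in X_0$ converges to the
origin, and so does a backward trajectory from $O$. One jump of size at most
$\Delta$ joins them. Thus allowed transitions lead from $x$ to $O$, which
excludes a pointwise certificate.
\end{proof}

\begin{remark}
Consider the IMDP of \cite[Theorem~1]{source}, with both margins on each cell
set to the largest radii of the band on that cell. For every allowed transition,
the adversary may put all mass on the cell of its endpoint. If the band contains
$f$, the adversary can therefore follow the path above with probability one. The
computed lower bound on the probability of safety is then zero throughout $X_0$,
for every discretization.
\end{remark}

\subsection{End-to-End Test}

\begin{corollary}\label{cor:test}
In the setting of Theorem~\ref{th:main}, fix $B\ge\|f\|_\kappa$. For every
$\delta\in(0,1)$ there is a test that uses at most $C(1+R^2)\log(2/\delta)$
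samples on a fixed grid and has the following properties. It accepts each unsafe
$g\in\FB$ with probability at most $\delta$. It accepts each $g\in\FB$ with
$\sup_X|g-f|\le\gamma/2$, in particular $f$, with probability at least
$1-\delta$. Here $\gamma$ is as in \eqref{eq:gamma}, and $C$ does not depend on
$R$ or $\delta$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:kernel}(a), there is a grid on whose cells every map in $\FB$
varies by at most $\gamma/8$. Let it have $m$ nodes. Sample each node $k$ times,
and let $\hat f$ be the multilinear interpolant of the averages. Use the
constant radius $\gamma/4$, and accept if this band is conclusive.

By the sub-Gaussian tail bound, all averages have error less than $\gamma/8$,
except with probability $2nm\exp(-k\gamma^2/(128R^2))$. Choose the least $k$ for
which this is at most $\delta$. Outside the exceptional event, the band contains
the true map $g$. If $g$ is unsafe, the band is then not conclusive. If
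$\sup_X|g-f|\le\gamma/2$, it is conclusive by \eqref{eq:gamma}.
\end{proof}

This is a statement about the information in the data. We do not claim that
conclusiveness can be checked efficiently, or that $C$ is small.

\section{Case Studies}

\subsection{Standard Kernels}

The squared-exponential kernel, which is used in the experiments of
\cite{source}, has a Gaussian spectral density. It satisfies
Assumption~\ref{as:kernel} for every length scale and scale factor. The Mat\'ern
kernel of smoothness $\nu$ has density proportional to
$(c+\|\omega\|_2^2)^{-\nu-n/2}$ with $c>0$. Its moments of order less than
$2\nu$ are finite, so the assumption holds when $\nu>3$. For both kernels the
system $f$ itself lies in the RKHS, and no known nominal model is involved.

\subsection{Systems That Abstractions Do Certify}

The map $f$ has a prescribed $2$-jet at its fixed point, so it is not generic.
Its effect nevertheless extends to nearby systems whose safety withstands small
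arbitrary disturbances.

\begin{corollary}\label{cor:gap}
In the setting of Theorem~\ref{th:main}, fix $B>\|f\|_\kappa$ and
$0<\delta\le1/4$. Let the noise be independent $\mathcal{N}(0,R^2I)$ with $R>0$,
and put $f_j=(1+1/j)f$. For all sufficiently large $j$, the map $f_j$ lies in
$\FB$ and:
\begin{enumerate}
\item[(a)] the test of Corollary~\ref{cor:test}, whose sample size does not
depend on $j$, accepts $f_j$ with probability at least $1-\delta$;
\item[(b)] every sufficiently narrow band containing $f_j$ yields a finite
abstraction that certifies all of $X_0$;
\item[(c)] suppose that, for every true map in $\FB$, a procedure using $d$
samples returns a band containing that map with probability at least $1-\delta$.
If under $f_j$ its band admits a pointwise certificate for some $x\in X_0$ with
probability at least $3/4$, then $d\ge R^2j^2/n$.
\end{enumerate}
\end{corollary}

\begin{proof}
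Since $\sup_X|f_j-f|\le1/j$, (a) follows from Corollary~\ref{cor:test}.

For (b), take $\Delta$ from Theorem~\ref{th:dyn}(c), which applies because
$f_j\in\U$ for large $j$. Consider a band of width at most $\Delta/2$ that
contains $f_j$. Partition $X$, consistently with $X_0$ and $O$, into finitely
many cells on which $f_j$ varies by at most $\Delta/2$. Add one cell for the
exterior of $X$, and join two cells exactly when the band allows a transition
between them. Every path of cells from $X_0$ is followed by a
$\Delta$-pseudo-trajectory, so it avoids $O$ and the exterior.

For (c), Theorem~\ref{th:main}(b) shows that a band admitting such a certificate
does not contain $f$. The event that the band fails to contain $f$ thus has
probability at most $1/4$ under $f$ and at least $3/4$ under $f_j$. The
Kullback--Leibler divergence between the two laws of the data is at most
$dn/(2R^2j^2)$, even for adaptively chosen inputs. Pinsker's inequality gives
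$1/2\le\sqrt{dn}/(2Rj)$.
\end{proof}

\section{Conclusion}

Replacing a fixed smooth model error by a disturbance within an error band can
lose information that no amount of data or refinement recovers. For the
squared-exponential kernel and Mat\'ern kernels with $\nu>3$, in prime
dimensions $n\ge193$, we exhibited a system on which this loss affects a set of
initial states of positive volume. A complete verification method for these
classes must therefore use relations between the errors at different states.

We did not try to minimize the dimension, which comes from the set $S$ used for
interpolation. Our results leave open the smallest dimension in which the gap
occurs. They also do not address rougher kernels or generic systems.

\appendix

\section*{Proof of Lemma~\ref{lem:kernel}}

\begin{proof}
The RKHS on $X$ consists of the restrictions of the real functions
\[
g(x)=\int e^{\mathrm{i}\omega\cdot x}\varphi(\omega)s(\omega)\,d\omega,
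\qquad\varphi\in L^2(s\,d\omega),
\]
and the norm of $g$ is the least norm of such a $\varphi$. Choose
$0<\alpha\le1$ so that $s$ has a finite moment of order $6+2\alpha$. Apply the
Cauchy--Schwarz inequality together with
\[
|e^{\mathrm{i}\omega\cdot x}-e^{\mathrm{i}\omega\cdot x'}|
\le2|\omega\cdot(x-x')|^\alpha .
\]
On $\FB$, all derivatives of order at most three are then uniformly bounded and
uniformly $\alpha$-H\"older. The Arzel\`a--Ascoli theorem gives (a).

Since $s$ is bounded below on compact sets, the RKHS contains every real
Schwartz function whose Fourier transform has compact support. On $X$, a
polynomial agrees with a Schwartz function. Cutting off its Fourier transform
smoothly gives approximations in $C^3(X)$. In particular, the linear map that
sends $g\in\HH$ to its $2$-jet at the origin has dense range in a
finite-dimensional space, so it is onto. A fixed linear right inverse corrects
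the jets of the approximations by terms that tend to zero in $C^3(X)$. This
gives (b).
\end{proof}

\section*{Proof of Lemma~\ref{lem:interp}}

\begin{proof}
A sum of three elements of $S$, with repetition allowed, is an integer in
$[0,192]$. Its digits in base four determine the summands. As $n\ge193$, the sum
modulo $n$ also determines them. This has two consequences.

First, every nonzero element of $S-S$ has a unique representation as a
difference. Hence distinct translates of $S$ share at most one point.

Second, if $T$ is a translate of $S$ and $j\notin T$, then at most two elements
$a\in T$ satisfy $j-a\in S-S$. To see this, translate so that $T=S$, and suppose
that
\[
j=a+b-c=a'+b'-c'
\]
with all six elements in $S$. The multisets $\{a,b,c'\}$ and $\{a',b',c\}$ are
then equal. Since $j\notin S$, we have $c\notin\{a,b\}$. Thus $c=c'$ and
$a'\in\{a,b\}$.

Now fix a translate $T$ and an index $j\ne0$. By linearity, it suffices to find
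an admissible form whose gradient is $e_j$ at $\one_T$ and zero at $\one_{T'}$
for every other translate $T'$. The gradient of $u_au_bu_c$ vanishes at
$\one_{T'}$ unless $T'$ contains at least two of $a,b,c$.

Suppose that $j\notin T$. Since $T$ has five elements, it contains distinct
nonzero $a,b$ with $j-a,\,j-b\notin S-S$. No other translate contains two of
$a,b,j$. So $u_au_bu_j$ has the required gradients.

Suppose that $j\in T$. Choose a set $T_0\subset T\setminus\{0\}$ of four elements
that contains $j$. The four monomials on triples from $T_0$ have zero gradient
at all other translates. At $\one_T$ their gradients are $\one_{T_0}-e_i$,
$i\in T_0$. These vectors span $\R^{T_0}$, so a linear combination equals $e_j$.
\end{proof}

\section*{Proof of Lemma~\ref{lem:matrix}}

\begin{proof}
By definition, $\ell^\top\one_{S+j}=(e_j)_0$. Thus the entries of $\ell$ sum to
one on $S$ and to zero on each other translate. Choose $a\in S$ with
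$\ell_a\ne0$. The four other translates through $a$ meet $S$, and each other,
only at $a$. Each of them contains a further index at which $\ell$ is nonzero.
In particular, there are distinct $i_1,i_2\notin S$ with
$\ell_{i_1}\ell_{i_2}\ne0$.

Let $\Pi=I-w\ell^\top$ and $h_i=d_i-\tau\Pi_{ii}$. Since $\Pi$ has trace $n-1$,
we have $\sum_ih_i=0$. For $i\notin S$ we have $h_i=d_i-\tau\ne0$.

Choose a vector $\beta$ with no zero entries such that
\[
\beta^\top w=0,\qquad\sum_i\ell_ih_i/\beta_i=0 .
\]
To do so, take the values $(1,1,1,1,-4)$ on $S$, and the value $1$ at all other
indices except $i_1$ and $i_2$. The two remaining terms of the sum can be any
nonzero numbers, and every real number is a sum of two nonzero numbers.

Put $\alpha_i=h_i/\beta_i$ and $J=\tau\Pi+\alpha\beta^\top$. Then $J_{ii}=d_i$,
$Jw=0$ and $\ell^\top J=0$. On $\ker\ell^\top$, the matrix $J$ acts as
$\tau I+\alpha\beta^\top$. The second term is nilpotent, because
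$\beta^\top\alpha=\sum_ih_i=0$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:nf}}

\begin{proof}
We make three changes of coordinates. Each tends to the identity as $g\to f_0$
in $C^3(X)$.

Since $\Lambda^n=-I$, the number $1$ is not an eigenvalue of $\Lambda$. By the
implicit function theorem, $g$ has a fixed point near the origin. Translate it
to the origin.

Next, identify elements of $\A$ with their multiplication matrices, and consider
$(T,\mu)\mapsto T\Lambda\exp(\mu)T^{-1}$. Its derivative at $(I,0)$ is
\[
(Y,\mu')\mapsto Y\Lambda-\Lambda Y+\Lambda\mu' .
\]
Because $\Lambda$ is orthogonal, the operator $Y\mapsto Y\Lambda-\Lambda Y$ is
normal for the Frobenius inner product. Its range is therefore complementary to
its kernel, which is $\A=\Lambda\A$. The derivative is thus onto. Hence a linear
change of coordinates near the identity brings the linear part of $g$ to
$A=\Lambda\exp(\mu)$, with $\mu$ near zero.

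Let $g_2$ be the quadratic part of the resulting map. It tends to zero, since
$f_0$ has no quadratic part. The substitution $u\mapsto u+\psi(u)$, with $\psi$
homogeneous quadratic, removes it if
\[
\psi\circ A-A\circ\psi=g_2 .
\]
The operator on the left is injective for $A=\Lambda$. Indeed, if $\psi$
commutes with $\Lambda$, then it commutes with $\Lambda^n=-I$, so it is both odd
and even. The operator therefore has a uniformly bounded inverse for $A$ near
$\Lambda$, and the solution $\psi$ tends to zero.

Let $\Phi$ be the composition of these three changes. Then $G\to f_0$ in $C^3$
on $\{|u|\le1/4\}$, and $\mu\to0$. The difference $G-\exp\mu*f_0$ has zero
$2$-jet at the origin, and its third derivatives tend to zero uniformly.
Taylor's theorem gives \eqref{eq:nf}. If $g$ already has the $2$-jet of
$e^af_0$, this last step applies directly to $g-e^af_0$.
\end{proof}

\end{document}
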